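\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{{\cal A}}
\newcommand{\M}{{\cal M}}
\newcommand{\Ee}{{\cal E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\var}{{\rm Var}}
\newcommand{\Po}{{\rm Po}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Return times and the minimax rate of\\ entropy estimation for mixing Markov\\ sources of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We find, up to constant factors, the minimax error in estimating the entropy rate of a stationary Markov source of large order $\ell$, on a fixed alphabet of size $a$, from $n$ symbols. Suppose that the mixing time is at most $\tau$, where $\tau$ lies between a constant multiple of $\ell$ and $a^{(1-\gamma)\ell}$ for a fixed $\gamma>0$. Then the error is of order $\min\{1,\,a^\ell/(n\ell)+\sqrt{\tau/n}\}$, and is attained by a statistic based on return times. Thus order $a^\ell/\ell$ symbols are necessary and sufficient for a fixed small error. By matching moments on a sequence of scales, we also show that $o(a^\ell/\ell)$ symbols cannot separate entropy close to $0$ from entropy close to $\log a$, even for sources with mixing time $O(\ell)$.
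\end{abstract}

\section{Introduction and main theorem}
\subsection{Statement of Problem}

Suppose that we see $n$ symbols $Z_1^n=(Z_1,\ldots,Z_n)$ of a stationary source on the alphabet $\A=\{0,\ldots,a-1\}$, and that each symbol depends on the past only through the previous $\ell$ symbols. How large must $n$ be before the entropy can be estimated?

Maurer \cite{maurer} designed his return time test for sources of this kind. Johnson \cite{johnson} studied the fluctuations of the corresponding entropy estimator when the symbols are independent, and proposed going on to stationary processes under a mixing condition. Here we determine the best error that any estimator can achieve for mixing sources of order $\ell$, and show that return times achieve it.

We call $s_t=Z_{t-\ell}^{t-1}$ the \emph{context} at time $t$, and $e_t=(s_t,Z_t)$ the \emph{transition}. There are $K=a^\ell$ possible contexts. For $e=(s,x)$ put $\theta_e=\pr(Z_t=x\mid s_t=s)$, so that the entropy of the source is $H=-\ep\log\theta_{e_t}$. Logarithms are natural unless a base is shown.

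\begin{definition}
Let $\M(\ell,\tau)$ be the set of stationary Markov sources of order $\ell$ on $\A$ with the following property: for any contexts $s,s'$ of positive probability, the laws of $s_{t+\tau}$ given $s_t=s$ and given $s_t=s'$ are within total variation distance $1/2$. The minimax error is
$$R(n,\ell,\tau)=\inf_{\widehat H}\ \sup_{\M(\ell,\tau)}\ \ep\,|\widehat H(Z_1^n)-H|.$$
\end{definition}

\begin{definition}[Conditional return time]\label{def:ret}
Let $S_t$ be the number of visits to the context $s_t$ after time $t$, up to and including the first at which the transition $e_t$ is repeated.
\end{definition}

Our main result identifies $R$ for every sample size.

\begin{theorem}\label{thm:main}
Fix $a\geq2$ and $0<\gamma<1$. There are positive constants $c,C,\ell_0$, depending only on $a$ and $\gamma$, such that whenever $\ell\geq\ell_0$, $C\ell\leq\tau\leq a^{(1-\gamma)\ell}$ and $n\geq1$,
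$$c\min\left\{1,\frac{a^\ell}{n\ell}+\sqrt{\frac\tau n}\right\}\leq R(n,\ell,\tau)\leq C\min\left\{1,\frac{a^\ell}{n\ell}+\sqrt{\frac\tau n}\right\}.$$
The upper bound is attained by the return time estimator of Definition \ref{def:est}, which uses $\ell$ and $\gamma$ but not $\tau$.
\end{theorem}

Well below $a^\ell/\ell$ symbols, no estimator does appreciably better in the worst case than the constant $(\log a)/2$.

\begin{theorem}\label{thm:nothing}
Fix $a\geq2$ and $\eps>0$. There are positive constants $c,C,\ell_0$, depending only on $a$ and $\eps$, with the following property. If $\ell\geq\ell_0$, $\tau\geq C\ell$ and $n\leq ca^\ell/\ell$, then there are two priors on $\M(\ell,\tau)$, supported on $\{H\leq\eps\}$ and on $\{H\geq\log a-\eps\}$ respectively, under which the laws of $Z_1^n$ are within total variation distance $\eps$.
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}
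\item If $a^\ell/\ell\ll n\ll a^\ell$, then the error in Theorem \ref{thm:main} tends to zero, although the sample contains only a vanishing fraction of the possible contexts.
\item The lower limit on $\tau$ has the natural order, since an independent equidistributed source belongs to $\M(\ell,\tau)$ only when $\tau\geq\ell$.
\item We assume neither reversibility nor a lower bound on any probability. The sources constructed for Theorem \ref{thm:nothing} have some forbidden transitions, and we do not claim the lower bound for the smaller class in which all $\theta_e$ exceed a fixed positive constant.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor:order}
Let $\ell=\ell(n)\to\infty$, with $\tau=\tau(n)$ in the range of Theorem \ref{thm:main}. Then $R(n,\ell,\tau)\to0$ if and only if
$$\log_a n+\log_a\log n-\ell\to\infty.$$
\end{corollary}

Indeed, $\tau=O(a^\ell/\ell)$, so $R\to0$ exactly when $a^\ell/(n\ell)\to0$. This is equivalent to $a^\ell/(n\log n)\to0$.

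In Section \ref{sec:similar} we compare these results with earlier ones, and in Section \ref{sec:appl} we give two applications. Section \ref{sec:upper} proves the upper bound. Most returns may fall outside the sample, but the resulting bias is an exact mixture of exponentials, and can be reduced by extrapolation. Section \ref{sec:net} contains the moment matching argument, and Section \ref{sec:lower} deduces the lower bounds from it.

\subsection{Other similar results}\label{sec:similar}

\begin{enumerate}
\item {\bf Return times.} Wyner and Ziv \cite{wz} and Ornstein and Weiss \cite{ow} showed that return times determine the entropy of any stationary ergodic source. For an independent equidistributed source, Johnson \cite{johnson} gives a Central Limit Theorem for the sum of the logarithms of $k$ non-overlapping return times when $k\ell a^{-\ell}\to0$, with variance $\pi^2/6$ per term. The same constant appears in Lemma \ref{lem:mean} below. Replacing the logarithm by a harmonic number, which removes the bias for a geometric variable, is an idea of Coron \cite{coron}.

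\item {\bf Independent samples from a large alphabet.} Valiant and Valiant \cite{vv} proved that order $K/\log K$ independent samples are necessary and sufficient to estimate the entropy of a distribution on $K$ points. Jiao, Venkat, Han and Weissman \cite{jvhw} and Wu and Yang \cite{wy} found the minimax rate. Their methods, polynomial approximation and priors with matching moments, go back to Lepski, Nemirovski and Spokoiny \cite{lns}, and both are used here. The authors of \cite{jvhw} tried their estimator numerically on the overlapping blocks of a Markov source, and described finite sample minimax estimation of the entropy rate as largely open.

\item {\bf Markov chains.} Han, Jiao, Lee, Weissman, Wu and Yu \cite{han} showed that, for reversible first order chains on $S$ states, the sample size required is of order $S^2/\log S$, under conditions on the relaxation time. The chain of contexts considered here is sparse and in general not reversible. Skorski \cite{skorski} studies the related problem of learning a binary source of finite memory.

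\item {\bf Approximating the entropy.} For independent samples, Batu, Dasgupta, Kumar and Rubinfeld \cite{batu} showed that a large entropy can be approximated within a constant factor from $K^\alpha$ samples, with $\alpha<1$. Gagie \cite{gagie1} raised the corresponding question for Markov sources. He proved in \cite[Theorem 4]{gagie2} that order $a^{\ell/2}$ symbols are needed to tell a deterministic source of order $\ell$ from an independent equidistributed one. Theorem \ref{thm:nothing} shows that no saving in the exponent is possible for constant factor approximation, even under rapid mixing.
\end{enumerate}

Neither half of Theorem \ref{thm:main} follows by regarding blocks as independent letters of a large alphabet. For the upper bound, $K/\log K$ non-overlapping blocks already contain order $K$ symbols. For the lower bound, the usual priors change the entropy of a block by a constant, and hence the entropy per symbol by only $O(1/\ell)$.

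\subsection{Applications}\label{sec:appl}

\begin{enumerate}
\item {\bf (Cryptography)} Checking that a generator is perfect is exponentially cheaper than assessing an imperfect one. Suppose that $\tau\geq\ell$. If $H\leq\log a-\eps$, then the law of $e_t$ is at total variation distance at least $\eps/(4a)$ from uniform. Transitions spaced a large multiple of $\tau\ell$ apart are almost independent, so Paninski's test \cite{paninski}, which needs $O(\sqrt K)$ samples, detects this from $O(\tau\ell a^{\ell/2})$ symbols. Now suppose instead that a test must accept every source in $\M(\ell,\tau)$ with at least $99\%$ of full entropy, and reject every source with at most $1\%$. By Theorem \ref{thm:nothing} it needs order $a^\ell/\ell$ symbols, as soon as $\tau\geq C\ell$.

\item {\bf (Choice of order)} In estimating the entropy of data one must decide how much memory to allow for. Counting parameters suggests at most $\log_a n$ symbols. Corollary \ref{cor:order} shows that, under our mixing condition, the true limit is larger by $\log_a\log n$.
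\end{enumerate}

\section{Proof of the upper bound}\label{sec:upper}

In this section $C$ denotes constants depending only on $a$ and $\gamma$. We assume that $\ell$ is large and $\ell\leq\tau\leq K^{1-\gamma}$. We also assume that $n\geq K/\ell$, since otherwise we may take $\widehat H=0$.

\subsection{Independent epochs}

Put
$$L=\lceil K^{1-\gamma}\rceil\lceil2\log_2n\rceil,\qquad D=\lceil\gamma\ell/12\rceil,\qquad T=L\lfloor n/(2LD)\rfloor.$$
Then $n\geq2LD$, so $T\geq n/(4D)$. For $1\leq i\leq DT/L$, the $i$th \emph{piece} is the list of transitions $e_t$ with $(2i-1)L<t\leq2iL$. We join successive pieces to form $D$ \emph{epochs} $\omega_0,\ldots,\omega_{D-1}$, each containing $T$ transitions.

Write $h(j)=1+1/2+\cdots+1/j$, with $h(0)=0$. Let ${\cal T}_D$ be the Chebyshev polynomial of degree $D$, and define $c_0,\ldots,c_{D-1}$ by
$$P(y)=\sum_{j=0}^{D-1}c_jy^j=\frac{1-{\cal T}_D(2y-1)}{2D^2(1-y)}.$$
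Then
\begin{equation}\label{eq:cheb}
\sum_jc_j=1,\qquad |(1-y)P(y)|\leq D^{-2}\ \mbox{ on }[0,1],\qquad\sum_j|c_j|\leq6^D.
\end{equation}
The first statement uses ${\cal T}_D'(1)=D^2$. For the last, the coefficients of ${\cal T}_D(2y-1)$ alternate in sign, so their absolute values sum to $|{\cal T}_D(-3)|\leq6^D$, and division by $1-y$ replaces coefficients by their partial sums.

\begin{definition}\label{def:est}
For each context $s$, write the transitions from $s$ in $\omega_0,\ldots,\omega_j$ in order around a circle. For the $t$th transition of $\omega_0$, let $S_t^{(j)}\geq1$ be the number of steps forward around its circle to the next equal transition, which may be itself. Put
$$W_j(\omega_0,\ldots,\omega_j)=\sum_{t=1}^Th(S_t^{(j)}-1).$$
The estimator $\widehat H$ is the point of $[0,\log a]$ nearest to
$$\frac1{DT}\sum_{i=0}^{D-1}\sum_{j=0}^{D-1}c_jW_j(\omega_i,\omega_{i+1},\ldots,\omega_{i+j}),$$
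where the indices of the epochs are taken modulo $D$.
\end{definition}

Given the earlier pieces, the first context of a piece is within distance $2^{-\lfloor L/\tau\rfloor}\leq n^{-2}$ of stationarity. So the pieces are jointly within distance $1/n$ of independent ones. At a cost of $(\log a)/n$ in the error, we assume from now on that they are independent. We also append further independent epochs $\omega_D,\omega_{D+1},\ldots$, number all their transitions consecutively as $e_t=(s_t,x_t)$, and define $S_t$ in this infinite list as in Definition \ref{def:ret}.

The list can be generated in a standard way (see Billingsley \cite{bill}). Give each context $s$ its own stack of independent symbols with law $\theta_{(s,\cdot)}$, start each piece from an independent stationary context, and read the next symbol from the stack at each visit. Given $e_1,\ldots,e_t$, the unread parts of the stacks are independent and have their original laws. Every context of positive probability is visited infinitely often.

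\subsection{Mean and variance of $h(S_t-1)$}

Put $W_\infty=\sum_{t=1}^Th(S_t-1)$ and $I(\omega_0)=-\sum_{t=1}^T\log\theta_{e_t}$.

\begin{lemma}\label{lem:mean}
We have $\ep I(\omega_0)=TH$, $\var\,I(\omega_0)\leq C\tau T$, and
$$\ep|W_\infty-I(\omega_0)|\leq\sqrt{aT\pi^2/6}.$$
\end{lemma}

\begin{proof}
The mean follows from stationarity. Let $\phi(s)\in[0,\log a]$ be the entropy of $\theta_{(s,\cdot)}$. The variables $-\log\theta_{e_t}-\phi(s_t)$ are martingale differences with variance at most $a$. The covariance of $\phi(s_t)$ and $\phi(s_{t+j})$ is at most $2^{-\lfloor j/\tau\rfloor}\log^2a$. This gives the variance bound.

If $\pr(S>j)=(1-\theta)^j$ for $j\geq0$, then
\begin{align*}
\ep h(S-1)&=\sum_{j\geq1}\frac{(1-\theta)^j}j=-\log\theta,\\
\ep h(S-1)^2&=\sum_{j\geq1}(1-\theta)^j\left(\frac{2h(j-1)}j+\frac1{j^2}\right)\leq\log^2\theta+\frac{\pi^2}6.
\end{align*}
So given $e_1,\ldots,e_t$, the variable $\xi_t=h(S_t-1)+\log\theta_{e_t}$ has mean zero and variance at most $\pi^2/6$.

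For a fixed symbol $x$, the variables $\xi_t\I(x_t=x)$ are orthogonal. To see this, take $t<t'$ and condition on $e_1,\ldots,e_{t'}$, with $x_t=x_{t'}=x$. If $s_t=s_{t'}$ then $\xi_t$ is already determined. Otherwise $\xi_t$ and $\xi_{t'}$ are functions of different stacks. In both cases $\xi_t\xi_{t'}$ has conditional mean zero. Summing over $x$ and using Cauchy--Schwarz gives $\ep(\sum_{t\leq T}\xi_t)^2\leq aT\pi^2/6$.
\end{proof}

\subsection{Returns outside the sample}

Write $W_j=W_j(\omega_0,\ldots,\omega_j)$ for every $j\geq0$. The next lemma is the key to the upper bound. Its constant does not depend on how strongly the visits to a context cluster.

\begin{lemma}\label{lem:bias}
We have
$$\left|\ep\left(\sum_{j=0}^{D-1}c_jW_j-W_\infty\right)\right|\leq\frac{2aK}{D^2},\qquad\ep|W_j-W_\infty|\leq\frac{2aK}{j+1}.$$
\end{lemma}

\begin{proof}
Fix a transition $e=(s,x)$ of positive probability, and put $\theta=\theta_e$. Let $O$ be the event that $e$ occurs in $\omega_0$. On $O$, let $A$ and $B$ count the visits to $s$ in $\omega_0$ before the first and after the last occurrence of $e$. Let $F_i$ count the visits to $s$ in $\omega_i$.

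Among the occurrences of $e$ in $\omega_0$, only the last can have $S_t^{(j)}\neq S_t$, and then only if $e$ is absent from $\omega_1,\ldots,\omega_j$. In that case $e$ contributes
$$X_{e,j}=h(B+F_1+\cdots+F_j+A)-h(B+F_1+\cdots+F_j+S-1)$$
to $W_j-W_\infty$, where $S$ is geometric with parameter $\theta$ and independent of $\omega_0,\ldots,\omega_j$. In all other cases put $X_{e,j}=0$.

Let $y(u)=\ep[u^{F_0};O^c]\in[0,1)$. Since $h(m)=\int_0^1(1-u^m)/(1-u)\,du$, independence of the epochs gives
\begin{equation}\label{eq:mix}
\ep X_{e,j}=\int_0^1y(u)^jf(u)\,du,\qquad\ep|X_{e,j}|\leq\int_0^1y(u)^jf^*(u)\,du,
\end{equation}
where
$$f(u)=\frac{\ep[u^B(u^{S-1}-u^A);O]}{1-u},\qquad f^*(u)=\frac{\ep[|u^{S-1}-u^A|;O]}{1-u}\geq|f(u)|.$$
Neither $f$ nor $f^*$ depends on $j$.

Let $g(u)=\ep u^{S-1}=\theta/(1-(1-\theta)u)$. The number of visits to $s$ before the first $e$ in the whole list has the law of $S-1$. Conditioning on $\omega_0$ therefore gives $g=\ep[u^A;O]+yg$. Since $\pr(O)\leq1-y$, we obtain
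$$\ep[u^A;O]=(1-y)g,\qquad\ep[1-u^A;O]\leq(1-y)(1-g).$$
For $v,w\in[0,1]$ we have $|v-w|\leq v(1-w)+w(1-v)$. Hence $(1-u)f^*\leq2(1-y)g(1-g)$, and
\begin{equation}\label{eq:two}
\int_0^1\frac{f^*(u)}{1-y(u)}\,du\leq2\int_0^1\frac{\theta(1-\theta)}{(1-(1-\theta)u)^2}\,du=2(1-\theta)\leq2.
\end{equation}
By (\ref{eq:cheb}), (\ref{eq:mix}) and (\ref{eq:two}),
$$\Big|\sum_jc_j\ep X_{e,j}\Big|=\Big|\int_0^1P(y(u))f(u)\,du\Big|\leq\frac2{D^2}.$$
Similarly $\ep|X_{e,j}|\leq2/(j+1)$, because $y^j(1-y)\leq1/(j+1)$. There are at most $aK$ transitions $e$, so the lemma follows.
\end{proof}

For $0\leq j\leq\infty$, let $\Gamma_j$ be the part of $W_j$ coming from the last occurrence in $\omega_0$ of each transition. Then $W_j-\Gamma_j$ does not depend on $j$.

\begin{lemma}\label{lem:var}
For finite $j$, $\var\,\Gamma_j\leq6a^2KL\,h((j+1)T)^2$.
\end{lemma}

\begin{proof}
Let $\Gamma_j^{(i)}$ be the value obtained after deleting piece $i$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\var\,\Gamma_j\leq\sum_i\ep(\Gamma_j-\Gamma_j^{(i)})^2$.

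Each $e$ occurring in $\omega_0$ contributes $h(G_e)$ to $\Gamma_j$. Here $G_e$ is the number of interior points of the arc from its last occurrence in $\omega_0$ to its next occurrence on the circle. Give weight $1$ to each end of this arc, and weight $1/G_e$ to each interior point. Let $w_{e,i}$ be the weight lying in piece $i$.

Deleting piece $i$ changes the contribution of $e$ by at most $w_{e,i}h((j+1)T)$. This is clear if the piece contains an end of the arc. If it does not, then $G_e$ becomes $(1-w_{e,i})G_e$, and the claim follows because $h$ is concave and $h(0)=0$.

Put $w_i=\sum_ew_{e,i}$. Each arc has weight at most $3$, so $\sum_iw_i\leq3aK$. Each point receives total weight at most $2a$, so $w_i\leq2aL$. Hence $\sum_iw_i^2\leq6a^2KL$.
\end{proof}

\subsection{Completing the proof of the upper bound}

Put $\Xi=\sum_jc_jW_j-W_\infty=\sum_jc_j\Gamma_j-\Gamma_\infty$. Lemma \ref{lem:bias} bounds $|\ep\Xi|$, and also shows that $\ep|\Gamma_\infty-\Gamma_K|\leq2a$. Applying Lemma \ref{lem:var} to $\Gamma_0,\ldots,\Gamma_{D-1}$ and $\Gamma_K$, and using $6^D\leq6K^{\gamma/4}$, we get
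$$\ep|\Xi|\leq\frac{2aK}{D^2}+C6^D\sqrt{KL}\,\log n\leq\frac{2aK}{D^2}+CK^{1-\gamma/4}\log^{3/2}n.$$
The cyclic shifts of $(\omega_0,\ldots,\omega_{D-1})$ all have the same law, and the variables $I(\omega_i)$ are independent. So Lemma \ref{lem:mean} gives
\begin{align*}
\ep|\widehat H-H|&\leq\ep\left|\frac1{DT}\sum_{i=0}^{D-1}I(\omega_i)-H\right|+\frac{\ep|W_\infty-I(\omega_0)|}T+\frac{\ep|\Xi|}T\\
&\leq C\left(\sqrt{\frac\tau n}+\sqrt{\frac\ell n}+\frac K{n\ell}+\frac{\ell K^{1-\gamma/4}\log^{3/2}n}n\right).
\end{align*}
The second term is at most the first. The last is $O(K/(n\ell))$ if $n\leq K^3$, and $O(n^{-1/2})$ if $n>K^3$. This proves the upper bound in Theorem \ref{thm:main}. \qed

\section{Moment matching in networks}\label{sec:net}

Priors with many matching moments occasionally give a parameter a very large value. For independent samples this does no harm, because each sample involves one parameter. To change the entropy per symbol by a constant, we will make a path meet a new parameter every few steps. Large values can then multiply along the path, and this spoils the usual argument.

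We avoid the problem by building the priors in stages. Each stage first averages over many parallel copies, which makes large values very rare. It then doubles the length of the paths, in a way that allows at most one exceptional copy.

\subsection{Cells and networks}

We add symbols modulo $a$. All measures in this section are discrete.

\begin{definition}
A \emph{cell of depth $b$} is a function $Q:\A^{2b}\to[0,\infty)$ which is a product of non-negative factors, each depending on at most $b+1$ consecutive symbols. Writing its argument as $xy$ with $x,y\in\A^b$, we regard $Q$ as a matrix. A \emph{line sum} is a row or column sum. Let $\|Q\|$ be the largest line sum, and $\Delta(Q)$ the largest distance of a line sum from $1$.
\end{definition}

The basic examples are the uniform cell $U_b(x,y)=a^{-b}$ and the deterministic cells $\Pi_v(x,y)=\I(y=x+v)$, for $v\in\A^b$. For $\kappa\in\{0,1\}$ put
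$$\Ee_\kappa(Q)=a^{-b}\sum_zQ(z)\,|\log_aQ(z)+\kappa b|,$$
where zero entries contribute nothing. Thus $\Ee_0(\Pi_v)=\Ee_1(U_b)=0$. Splitting each row into entries below $a^{-b}$, entries in $[a^{-b},1]$ and entries above $1$ shows that, for $b\geq2$,
\begin{equation}\label{eq:crude}
\Ee_\kappa(Q)\leq b+2b\|Q\|+\|Q\|^2\leq b(1+\|Q\|)^2.
\end{equation}

\begin{definition}
Fix a width $d$ and depths $b_1,\ldots,b_m\leq d$. Read a word $z$ of length $d+b_1+\cdots+b_m$ as a path in $\A^d$. It starts at the first $d$ symbols, and at \emph{stage} $i$ it moves from $x_iu_i$ to $u_iy_i$, where $y_i$ consists of the next $b_i$ symbols. A \emph{slot} is a pair $(i,u)$ with $u\in\A^{d-b_i}$. Placing a cell $Q_{i,u}$ of depth $b_i$ in each slot gives the \emph{network}
$$N(z)=\prod_{i=1}^mQ_{i,u_i}(x_i,y_i).$$
\end{definition}

A network is a product of factors depending on at most $d+1$ consecutive symbols. Each stage is a matrix indexed by $\A^d$, whose line sums are those of its cells. If $\sum b_i=d$, then $N$ is a cell of depth $d$, and is the product of these matrices.

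For a cell or network $Q$, let $\Po(Q)$ be the law of independent Poisson counts with means $Q(z)$. For a signed measure $\sigma$ on cells or networks, put
$$[\sigma]_\lambda=\left\|\int\Po(\lambda Q)\,\sigma(dQ)\right\|_1.$$
By thinning, this is non-decreasing in $\lambda$.

\begin{lemma}\label{lem:embed}
Fix the cells in all slots of a network except one slot $(i,u)$, and suppose that $\prod_{i'\neq i}\max_{u'}\|Q_{i',u'}\|\leq A$. Let $\sigma$ be a signed measure on cells for the remaining slot, and let $\sigma'$ be the resulting signed measure on networks. Then $[\sigma']_{\lambda/A}\leq[\sigma]_\lambda$.
\end{lemma}

\begin{proof}
With $Q$ in the slot, the paths moving from $xu$ to $uy$ at stage $i$ have total weight $\alpha(x)Q(x,y)\beta(y)$. Here $\alpha(x)$ is a column sum of the product of the earlier stages, and $\beta(y)$ is a row sum of the product of the later ones. So $\alpha(x)\beta(y)\leq A$.

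Given a sample from $\Po(\lambda Q)$, keep each point $(x,y)$ with probability $\alpha(x)\beta(y)/A$. Extend it backwards and forwards to a full path, choosing each extension with probability proportional to its weight. Then add independent Poisson counts for the paths which avoid the slot. The result has law $\Po(\lambda N/A)$. This Markov kernel does not depend on $Q$, and it contracts the $\ell^1$ norm.
\end{proof}

\begin{definition}\label{def:pair}
Probability measures $P_0,P_1$ on cells of depth $b$ form an \emph{$(\eps,\lambda,\zeta)$-pair} if, for $\kappa=0,1$:
\begin{enumerate}
\item[(a)] $\int Q\,dP_\kappa=U_b$;
\item[(b)] $\int\|Q\|^p\,dP_\kappa\leq p^{\beta p}$ for all $p\geq2$, where $\beta=b^{1/4}$;
\item[(c)] $\int\Ee_\kappa\,dP_\kappa\leq\eps b$;
\item[(d)] $[P_0-P_1]_\lambda\leq\zeta$.
\end{enumerate}
\end{definition}

We will twice use the following \emph{normalisation}. Suppose that positive measures $\mu_0,\mu_1$ on cells of depth $b$ have the same mass $m_0$, and the same value $m_1>0$ of $\int a^{-b}\sum_zQ(z)\,d\mu_\kappa$. Draw $Q$ from $\mu_\kappa/m_0$ and, independently, $V$ uniformly from $\A^{2b}$. Let $P_\kappa$ be the law of the cell $z\mapsto(m_0/m_1)Q(z+V)$. Then (a) holds, and
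\begin{equation}\label{eq:norm}
\begin{aligned}
\int\|Q\|^p\,dP_\kappa&=m_0^{-1}(m_0/m_1)^p\int\|Q\|^p\,d\mu_\kappa,\\
\int\Ee_\kappa\,dP_\kappa&\leq m_1^{-1}\int\Ee_\kappa\,d\mu_\kappa+|\log_a(m_0/m_1)|,\\
[P_0-P_1]_\lambda&\leq m_0^{-1}[\mu_0-\mu_1]_{\lambda m_0/m_1}.
\end{aligned}
\end{equation}

\subsection{A pair of bounded depth}

We need matching moments together with tail bounds that are uniform in the number of moments matched. We obtain them from an infinite product of the kind used by Ingham \cite{ingham}.

\begin{lemma}\label{lem:nu}
Given $0<\eta\leq1$, there are constants $\Lambda,\beta_0$ such that the following holds for all large integers $D$. There is a signed measure $\nu=\delta_1+\chi$ on $[1,2\Lambda D^2]$ with
$$\int s^m\,d\nu=0\quad(2\leq m\leq D),\qquad\int s^{3/2}\,d|\chi|\leq\eta,\qquad\int s^p\,d|\chi|\leq p^{\beta_0p}\quad(p\geq2).$$
\end{lemma}

\begin{proof}
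Let $Y=\sum_{i\geq1}V_i/(2i^2)$, with $V_i$ independent and uniform on $[-1,1]$, so that $|Y|\leq\pi^2/12<1$. Its characteristic function satisfies
$$F(x)=\prod_{i\geq1}\frac{\sin(x/(2i^2))}{x/(2i^2)},\qquad|F(x)|\leq(2k^2/|x|)^k\quad\mbox{for each integer }k\geq1.$$
Thus $Y$ has a smooth density. Its Fourier series shows that $\sum_{j\in\mathbb Z}F(j)e^{{\rm i}jt}=0$ for $1\leq t\leq2\pi-1$. Therefore $\sum_j(-1)^jF(j)e^{{\rm i}jt}=0$ for $|t|\leq2$.

For $\Lambda\geq1$, put $s_j=1+\Lambda D^2\sin^2(j/D)$ and
$$\nu=\sum_{j\in\mathbb Z}(-1)^jF(j)s_j^{-2}\delta_{s_j}.$$
For $2\leq m\leq D$, the function $j\mapsto s_j^{m-2}$ is a linear combination of terms $e^{{\rm i}jt}$ with $|t|\leq2$. So the required moments vanish.

The term $j=0$ is $\delta_1$. For $1\leq|j|\leq D$ we have $s_j\geq\Lambda/4$. Hence
$$\int s^{3/2}\,d|\chi|\leq2\Lambda^{-1/2}\sum_j|F(j)|+\sum_{|j|>D}|F(j)|,$$
which is at most $\eta$ for a suitable $\Lambda$ and all large $D$. Finally $s_j\leq2\Lambda j^2$ for $j\neq0$. Taking $k=\lceil2p\rceil+2\leq4p$ gives $\int s^p\,d|\chi|\leq4(2\Lambda)^p(32p^2)^{4p}$, which has the required form.
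\end{proof}

\begin{lemma}\label{lem:base}
Let $0<\eps\leq1$. For every sufficiently large $b$ there is $c>0$ such that, for all large $\ell$, an $(\eps,c/\ell,a^{-3\ell})$-pair of depth $b$ exists.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:nu} with $\eta=\eps/2$ and $D=\lceil3\ell\log_2a\rceil+2$. Let $\chi=\chi_+-\chi_-$ be the Jordan decomposition. Let $\Theta_0^s$ be the law of $s\Pi_v$ for uniform $v$, and let $\Theta_1^s$ be the point mass at $sU_b$. Both have mean $sU_b$. Put
$$\mu_\kappa=\Theta_\kappa^1+\int\Theta_\kappa^s\,\chi_+(ds)+\int\Theta_{1-\kappa}^s\,\chi_-(ds).$$
These measures have the same $m_0$ and $m_1$, with $1\leq m_0\leq m_1\leq1+\eta$. We normalise them and use (\ref{eq:norm}).

We have $\int\|Q\|^pdP_\kappa\leq1+p^{\beta_0p}$, so (b) holds for large $b$. Since $s\log_as\leq3s^{3/2}$, we have $\int\Ee_\kappa\,d\mu_\kappa\leq(b+3)\eta$. So $\int\Ee_\kappa\,dP_\kappa\leq(b+5)\eta$, which gives (c).

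For (d), work in the convolution algebra of signed measures on count vectors. There $\Po(s\lambda Q)=\exp(s\lambda G_Q)$, where $G_Q$ is linear in $Q$ and has norm $2\sum_zQ(z)$. This norm is $2a^b$ for $U_b$ and for $\Pi_v$. Expand in powers of $s$, and integrate against
$$\mu_0-\mu_1=\int(\Theta_0^s-\Theta_1^s)\,\nu(ds).$$
The terms of degree $0$ and $1$ cancel between $\Theta_0^s$ and $\Theta_1^s$. Those of degree $2,\ldots,D$ are annihilated by $\nu$. Taking $\lambda=1/(8e\Lambda a^bD)$, and noting that $|\nu|$ has mass at most $2$, we find
$$[\mu_0-\mu_1]_\lambda\leq4\sum_{m>D}\frac{(4\lambda a^b\Lambda D^2)^m}{m!}\leq4\sum_{m>D}2^{-m}\leq a^{-3\ell}.\qedhere$$
\end{proof}

\subsection{Doubling the depth}

The constant $c$ in Lemma \ref{lem:base} decreases exponentially with $b$. We now show that the depth can be doubled with almost no loss in $\lambda$. Throughout this subsection,
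$$r=\lceil\sqrt b\,\rceil,\qquad b'=b+2r,\qquad\beta=b^{1/4},\qquad\delta=b^{-2}.$$
Call a cell of depth $b'$ \emph{tame} if $\Delta\leq\delta$, and \emph{wild} otherwise. In the next two lemmas, $b$ exceeds a constant depending only on $a$.

\begin{lemma}\label{lem:pad}
Given an $(\eps,\lambda,\zeta)$-pair of depth $b$, there are probability measures $\tilde P_0,\tilde P_1$ on cells of depth $b'$, both with mean $U_{b'}$, such that
$$\int\Ee_\kappa\,d\tilde P_\kappa\leq\eps b+2r,\qquad[\tilde P_0-\tilde P_1]_\lambda\leq a^{2r}\zeta,$$
and
\begin{equation}\label{eq:wild}
\int_{\rm wild}(1+\Delta)^p\,d\tilde P_\kappa\leq
\begin{cases}a^{-b^3}&\mbox{for }0\leq p\leq b^3,\\ a^{-b^3}p^{(\beta+1)p}&\mbox{for all }p\geq2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Take a network of width $b'$ with three stages, of depths $r,b,r$. Fill the outer stages with $U_r$, and the $a^{2r}$ middle slots with independent cells from $P_\kappa$. Let $\tilde P_\kappa$ be the law of the result, which is
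$$\tilde Q(x'xu,\,u'yy')=a^{-2r}Q_{uu'}(x,y),\qquad x',u,u',y'\in\A^r.$$
The mean and the bound on $\Ee_\kappa$ follow from this formula. Changing the middle slots one at a time, and using Lemma \ref{lem:embed} with $A=1$, gives the bound on $[\tilde P_0-\tilde P_1]_\lambda$.

Each line sum $\rho$ of $\tilde Q$ is an average of $a^r$ independent variables, with mean $1$ and $L^p$ norm at most $p^\beta$. For independent centred $X_i$ and $p\geq2$, symmetrisation and Khintchine's inequality give $\|\sum X_i\|_p\leq2\sqrt p\,(\sum\|X_i\|_p^2)^{1/2}$. Hence $\|\rho-1\|_p\leq4a^{-r/2}p^{\beta+1}$. There are $2a^{b'}$ line sums, so $X=2\Delta/\delta$ satisfies
$$\ep X^p\leq2a^{b'}\left(8b^2a^{-r/2}p^{\beta+1}\right)^p.$$
At $p=b^3$ the bracket is at most $a^{-2}$, because $\beta\log b=o(r)$. Thus $\ep X^{b^3}\leq a^{-b^3}$. For $p\geq b^3$ the same bound gives $\ep X^p\leq a^{-b^3}p^{(\beta+1)p}$. On wild cells $1\leq1+\Delta\leq X$, and (\ref{eq:wild}) follows.
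\end{proof}

\begin{lemma}\label{lem:double}
If $\eps\leq1$ and there is an $(\eps,\lambda,\zeta)$-pair of depth $b$, then there is an
$$\left(\eps+3b^{-1/2},\ (1-1/b)\lambda,\ a^{2b'}\zeta\right)\mbox{-pair of depth }2b'.$$
\end{lemma}

\begin{proof}
Split $\tilde P_\kappa=\mathsf T_\kappa+\mathsf W_\kappa$ into its tame and wild parts. Take a network of width $2b'$ with two stages of depth $b'$, and number its $M=2a^{b'}$ slots. We identify a measure on $M$-tuples of cells with the resulting measure on networks, which are cells of depth $2b'$. Define
$$\mu_\kappa=\mathsf T_\kappa^{\otimes M}+\mathsf J_\kappa,\qquad\mathsf J_\kappa=\sum_{i=1}^M\mathsf T_1^{\otimes(i-1)}\otimes\mathsf W_\kappa\otimes\mathsf T_0^{\otimes(M-i)}.$$
Telescoping $\mathsf T_0^{\otimes M}-\mathsf T_1^{\otimes M}$ gives the exact identity
\begin{equation}\label{eq:tel}
\mu_0-\mu_1=\sum_{i=1}^M\mathsf T_1^{\otimes(i-1)}\otimes(\tilde P_0-\tilde P_1)\otimes\mathsf T_0^{\otimes(M-i)}.
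\end{equation}
In the $i$th term every cell outside slot $i$ is tame. So Lemma \ref{lem:embed} gives
\begin{equation}\label{eq:close}
[\mu_0-\mu_1]_{\lambda/(1+\delta)}\leq Ma^{2r}\zeta.
\end{equation}
Note that the probability of a wild cell, which may be far larger than $\zeta$, does not appear in this bound.

A network is an affine function of the cell in any one slot, and $\tilde P_0,\tilde P_1$ have the same mass and mean. By (\ref{eq:tel}), $\mu_0$ and $\mu_1$ therefore have the same $m_0$ and $m_1$. We claim that
\begin{equation}\label{eq:m}
|m_0-1|\leq a^{-b^2},\qquad|m_1-1|\leq a^{-b^2}.
\end{equation}
Indeed, (\ref{eq:wild}) gives $|m_0-1|\leq Ma^{-b^3}$. It also shows that $\mathsf T_\kappa$ has mass at least $1-a^{-b^3}$, and that the entries of $\int Q\,d\mathsf T_\kappa$ lie between $a^{-b'}-a^{-b^3}$ and $a^{-b'}$. So $\mathsf T_\kappa^{\otimes M}$ contributes between $1-Ma^{b'-b^3}$ and $1$ to $m_1$. Under $\mathsf J_\kappa$ there is exactly one wild cell $Q$, and
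\begin{equation}\label{eq:onewild}
\|N\|\leq2(1+\Delta(Q)).
\end{equation}
Thus $\mathsf J_\kappa$ contributes at most $2Ma^{-b^3}$ to $m_1$, which proves (\ref{eq:m}).

We now normalise $\mu_0$ and $\mu_1$, and check Definition \ref{def:pair} using (\ref{eq:norm}) and (\ref{eq:m}). Condition (d) follows from (\ref{eq:close}), since $(1-1/b)m_0/m_1\leq1/(1+\delta)$ and $2Ma^{2r}\leq a^{2b'}$.

For (b), inequalities (\ref{eq:wild}) and (\ref{eq:onewild}) give $\int\|N\|^pd\mu_\kappa\leq4^p+2^pp^{(\beta+1)p}$. After normalisation this is at most $p^{(\beta+4)p}$, and $\beta+4\leq(2b')^{1/4}$.

For (c), bound $|\log_aN(z)+2\kappa b'|$ by the sum of the corresponding terms for the two stages. Under $\mathsf T_\kappa^{\otimes M}$ we can integrate out the other stage in each term, since the line sums of $\int Q\,d\mathsf T_\kappa$ are at most $1$. This gives
$$\int\Ee_\kappa\,d\mathsf T_\kappa^{\otimes M}\leq2(\eps b+2r).$$
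By (\ref{eq:crude}), (\ref{eq:wild}) and (\ref{eq:onewild}), $\int\Ee_\kappa\,d\mathsf J_\kappa\leq18b'Ma^{-b^3}$. After normalisation the total is at most $2\eps b+4r+1\leq(\eps+3b^{-1/2})\,2b'$.
\end{proof}

\begin{proposition}\label{prop:deep}
For $0<\eps\leq1$ there is $c>0$ such that, for all large $\ell$, there is an $(\eps,c/\ell,a^{-2\ell})$-pair of some depth $b\in[\sqrt\ell,3\sqrt\ell\,]$.
\end{proposition}

\begin{proof}
Start from Lemma \ref{lem:base} with $\eps/2$ in place of $\eps$, and a fixed large depth $b_0$. Apply Lemma \ref{lem:double} until the depth first reaches $\sqrt\ell$. The successive depths satisfy $2b_j\leq b_{j+1}\leq3b_j$. For $b_0$ large enough we therefore have $\sum_j3b_j^{-1/2}\leq\eps/2$ and $\prod_j(1-1/b_j)\geq1/2$. The final value of $\zeta$ is at most $a^{6\sqrt\ell-3\ell}\leq a^{-2\ell}$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}
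\subsection{Sources made of messages}

To turn a network into a stationary source, the current stage must be readable from the last $\ell$ symbols. We use synchronising markers, as in Gilbert \cite{gilbert}, taking care that they use up only $\log_a\ell+O(1)$ symbols of the memory.

Fix integers $J\geq1$ and $g>J+1$, put $m=g+J+3$, and suppose that $\ell>4m$. The \emph{markers} are the words $M_i=0^g\,1\,0^i\,1^{J+2-i}$ of length $m$, for $0\leq i\leq J+1$. A \emph{message} is a word
$$M_0\,z^{(0)}\,M_1\,z^{(1)}\cdots M_J\,z^{(J)}\,M_{J+1},$$
in which each \emph{segment} $z^{(i)}$ has length $\ell-2m$ and does not contain $0^g$. A message has length $B=(J+1)(\ell-m)+m\leq(J+1)\ell$. Call a law $p$ on messages \emph{local} if, as a function on $\A^B$, it is a product of factors each depending on at most $\ell+1$ consecutive symbols. Write $H(p)$ for its entropy.

\begin{lemma}\label{lem:source}
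Let $p$ be local and let $0<q\leq1/\ell$. Consider the stationary source which alternates messages drawn from $p$ with runs of $G$ ones, all independent, where $\pr(G=j)=q(1-q)^j$ for $j\geq0$. This source belongs to $\M(\ell,\tau)$ for every $\tau\geq4^{J+1}(J+2)\ell$, and its entropy is
\begin{equation}\label{eq:rate}
H=\frac{H(p)+H(G)}{B+\ep G}.
\end{equation}
\end{lemma}

\begin{proof}
The word $0^g1$ occurs exactly at the starts of the inserted markers, so there are no false markers. Within a message, markers start $\ell-m$ symbols apart. So from the end of $M_0$ to the end of the message, the last $\ell$ symbols always contain a complete marker.

If the latest complete marker among the last $\ell$ symbols is $M_i$ with $i\leq J$, it gives the position in the message. Otherwise the source is between messages or part of the way through $M_0$. In this case look at the symbols since $M_{J+1}$, or at the last $m$ symbols if no complete marker is visible. They consist of ones followed by a proper prefix of $M_0$, possibly empty, and so again give the position.

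Between messages, the next symbol is $0$ with probability $q$ and $1$ otherwise. Within a message, locality implies that its conditional law depends only on the position and the last $\ell$ symbols. So the source is Markov of order $\ell$. Over one cycle these conditional probabilities multiply to the probability of the message times that of $G$, and (\ref{eq:rate}) follows from the law of large numbers.

From any context, the source is between messages $B$ steps later with probability at least $(1-q)^B\geq4^{-(J+1)}$. Given this, the next $\ell$ symbols have a fixed law. Hence two copies can be coupled within $B+\ell$ steps with probability at least $4^{-(J+1)}$. Repeating this $4^{J+1}$ times proves the mixing bound.
\end{proof}

\begin{proposition}\label{prop:mess}
For $0<\eps<1$ there are $J$ and $c>0$ such that the following holds for all large $\ell$ and a suitable $g$. We have $B\geq\ell/\eps$, and there are two priors on local laws, indexed by $\kappa=0,1$, such that:
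\begin{enumerate}
\item every $p$ in the support of prior $\kappa$ satisfies $|H(p)-\kappa B\log a|\leq\eps B\log a$;
\item for some $n_0\geq cK/\ell^2$, the two resulting laws of $n_0$ independent draws from $p$ are within total variation distance $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta=\eps/13$, $J=\lceil\eta^{-2}\rceil$ and $g=\lceil\log_a((J+1)\ell/\eta)\rceil$. Then $a^m=O(\ell)$. The segments together form a word $z$ of length $B_0=(J+1)(\ell-2m)$. For large $\ell$ we have $B\geq B_0\geq\ell/\eta^2$.

Take an $(\eta^2,\lambda,a^{-2\ell})$-pair of depth $b$ from Proposition \ref{prop:deep}, where $\lambda$ is a constant multiple of $1/\ell$. Apply Lemma \ref{lem:pad} to obtain $\tilde P_0,\tilde P_1$, of depth $b'$.

We build a network $N$ on $z$, of width $d=\ell-m$. The initial $d$ symbols are $z^{(0)}$ and the first $m$ symbols of $z^{(1)}$. In each of $z^{(1)},\ldots,z^{(J)}$, skip the first $m$ symbols and cover as many of the rest as possible by consecutive stages of depth $b'$. Fill the slots of these stages with independent cells from $\tilde P_\kappa$. Every other symbol after the initial $d$ is a stage of depth $1$, filled with $U_1$. There are at most $J\ell/b$ random stages, and $M\leq J\ell K$ random slots.

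A non-constant factor of $N$ depends on $d+1$ consecutive symbols of $z$, ending at position $m+1$ or later in a segment. These symbols straddle at most one marker, and so lie within $\ell+1$ consecutive symbols of the message. Put $\rho=a^{-d}N$, and let $\Sigma$ be the sum of $\rho(z)$ over the \emph{admissible} $z$, those whose segments avoid $0^g$. If $\Sigma>0$, then $p=\rho/\Sigma$ on admissible words defines a local law.

We first estimate $H(p)$. Since $b^3\geq\ell^{3/2}$, inequality (\ref{eq:wild}) shows that all the random cells are tame with probability $1-o(1)$. In that case $\sum_z\rho(z)$ lies between $(1-b^{-2})^{J\ell/b}$ and $(1+b^{-2})^{J\ell/b}$, and so is $1+o(1)$. Also $\ep\rho(z)=a^{-B_0}$, so the inadmissible words have expected weight at most $B_0a^{-g}\leq\eta$. Hence $1/2\leq\Sigma\leq2$ with probability at least $1-4\eta-o(1)$.

At most $\ell+J(m+b')$ symbols of $z$ lie outside the random stages. Treating the stages separately, as in Lemma \ref{lem:double}, gives
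$$\ep\sum_z\rho(z)|\log_a\rho(z)+\kappa B_0|\leq\frac{B_0}{b}(\eta^2b+2r)+\ell+J(m+b')\leq3\eta^2B_0.$$
So with probability at least $1-6\eta$, this sum is at most $3\eta B_0$ and $1/2\leq\Sigma\leq2$. Call such a network \emph{good}. For a good network,
$$|H(p)/\log a-\kappa B|\leq6\eta B_0+1+(B-B_0)\leq7\eta B.$$
We take prior $\kappa$ to be the law of $p$ given that the network is good. This proves the first claim.

For the second, let $\sigma$ be the difference between the two unconditioned laws of $N$. Change the random slots one at a time. Except with probability $Ma^{-b^3}$, all the other cells are tame, and then Lemma \ref{lem:embed} applies with $A=2$. Thus
$$[\sigma]_{\lambda/2}\leq M\left(a^{2r-2\ell}+2Ma^{-b^3}\right)\to0.$$
After conditioning on good networks, the two mixtures of $\Po(\lambda N/2)$ are therefore within total variation distance $12\eta+o(1)$.

Discard the inadmissible words from the Poisson sample, and list the others in random order. Given $N$, this produces a Poisson number of independent draws from $p$, with mean $\lambda a^d\Sigma/2\geq\lambda a^d/4$. With probability $1-o(1)$ there are at least $n_0=\lfloor\lambda a^d/8\rfloor$ of them. Since $\lambda$ and $a^{-m}$ are both of order $1/\ell$, we have $n_0\geq cK/\ell^2$.
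\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:nothing}}

Use the priors of Proposition \ref{prop:mess} in Lemma \ref{lem:source}, with
$$q=\min\{1/\ell,\ \eps n_0/(2n)\}.$$
The positions of the messages are independent of their contents, and their law does not depend on $p$. The expected number of messages meeting $[1,n]$ is
$$\frac{n+B-1}{B+\ep G}\leq nq+1\leq\eps n_0.$$
So, except with probability $\eps$, the sample $Z_1^n$ involves at most $n_0$ messages. Its laws under the two priors are therefore within total variation distance $2\eps$.

\begin{proof}[Proof of Theorem \ref{thm:nothing}]
Suppose that $n\leq\eps n_0\ell/2$, a bound which is at least a constant multiple of $K/\ell$. Then $q=1/\ell$, so $\ep G\leq\eps B$ and $H(G)=O(\log\ell)$. By (\ref{eq:rate}), $H\leq\eps\log a+o(1)$ under prior $0$, and $H\geq(1-2\eps)\log a$ under prior $1$. The theorem follows on replacing $\eps$ by a small multiple of itself.
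\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We use Le Cam's bound. If $H\leq x$ under one prior and $H\geq x+w$ under another, and the laws of the data are within total variation distance $t$, then $R\geq w(1-t)/4$.

Take $\eps=1/10$ above. By (\ref{eq:rate}) we may use
$$w=\frac{(1-2\eps)B\log a}{B+\ep G}\geq\frac25\,\ell q\log a.$$
This gives $R\geq c\min\{1,K/(n\ell)\}$.

It remains to show that $R\geq c\min\{1,\sqrt{\tau/n}\}$. Let $k$ be the largest integer with $8a^k\leq\tau$. Then $k\leq\ell$, and $k$ is large when $\ell_0$ is. For $v\in[1,2]$ define a source of order $k$ as follows. The next symbol is uniform unless the last $k$ symbols are all ones. In that case it is drawn uniformly with probability $a^{-k}/v$, and is otherwise set to $1$.

In one step, with probability at least $a^{-k}/4$, two copies can be made to output the same symbol other than $1$. After that they can be kept equal. So the source lies in $\M(\ell,4a^k+\ell)\subseteq\M(\ell,\tau)$.

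The stationary law of a $k$-block is proportional to $v$ at $1^k$ and to $a^{-k}$ elsewhere. If $\phi(v)$ is the entropy of the symbol following $1^k$, then
$$H(v)=\frac{(1-a^{-k})\log a+v\phi(v)}{v+1-a^{-k}}.$$
Both $\phi$ and $\phi'$ are $O(ka^{-k})$, so $H'(v)\leq-(\log a)/10$ on $[1,2]$.

Compare $v=1$ with $v=1+\eta$. Bounding relative entropy by the $\chi^2$ divergence, the first $k$ symbols contribute $O(\eta^2)$, and each later symbol contributes $O(a^{-k}\eta^2)$. If $\eta$ is a small enough multiple of $\min\{1,\sqrt{\tau/n}\}$, Pinsker's inequality puts the two laws of $Z_1^n$ within distance $1/2$. Le Cam's bound completes the proof.
\end{proof}

\end{document}
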